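# Pointwise credible sets in the fixed design model with Markov priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the posterior distribution of a regression function at an interior point, for equispaced design and standard normal errors, under Markov priors that need not be Gaussian or log-concave. Assuming bounds on the initial law and on the transitions over one bandwidth, and a true function that lies in a cone around the point, we prove a local form of Schwartz's inequality. For random walk priors that satisfy a local limit theorem, and whose critical Hölder exponent is below one, this gives the exact limiting coverage of credible intervals at all functions of higher Hölder exponent. The limit depends only on the Lévy process that attracts the walk. In particular, the conservative coverage known for Brownian motion holds for all centred increments with finite variance and bounded density. For increments with a symmetric, unimodal, square-integrable density, polynomial tails and a suitably small scale, the posterior attains the optimal adaptive pointwise rate. This also holds for differences of higher order.

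*Keywords:* Bayesian inference; Nonparametric regression; Credible sets; Markov prior; Local adaptation

## 1. Introduction and main results

Suppose that we observe

$$Y_i=f(x_i)+Z_i,\qquad i\in J, \tag{1.1}$$

where the $x_i$ are the points $1/n,2/n,\dots,1$ and the $Z_i$ are independent standard normal variables. Our target is $f(x)$ for a fixed $x\in(0,1)$. The design points are numbered by an interval $J$ of integers, called sites, such that $x_0$ is the first design point in $[x,1]$. We write $f_i=f(x_i)$.

We model $(f_i)$ by a Markov chain $(\theta_i)$ with law $\Pi$. The posterior distribution of $f(x)$ is then that of $\theta_0$. The credible interval $C_\eta$ of level $\eta\in(0,1)$ is the closed interval between its $(1-\eta)/2$ and $(1+\eta)/2$ quantiles. Its coverage under (1.1) is $c_\eta^f=P_f(f(x)\in C_\eta)$.

Sniekers and van der Vaart (2015a) determined this coverage for Brownian motion with variance scaled by a factor of order $n^\beta$. They found the critical Hölder exponent

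$$\xi_\beta=\frac{1-\beta}{2(1+\beta)},$$

above which the sampling variance of the posterior mean is asymptotically half the posterior variance and the bias is negligible. Their proof uses the explicit Gaussian posterior, as do the later results of Sniekers and van der Vaart (2015b), Yoo and Ghosal (2016), Yang et al. (2017) and Travis and Ray (2023).

The general theory of Schwartz (1965) and Ghosal et al. (2000) needs no such formula, but concerns global distances. Hoffmann et al. (2015) explain its limitations for local losses. Sharp local or uniform rates are known for wavelet, tree and repulsive partition priors; see that paper, Castillo (2014) and Ročková and Rousseau (2024). For heavy-tailed series priors, see Agapiou and Castillo (2024) and Agapiou et al. (2026).

Random walks with Laplace, Student, Cauchy or horseshoe increments are common substitutes for Brownian motion (Faulkner and Minin, 2018; Markkanen et al., 2019). Song and Cheng (2020) obtain global rates for Student increments and piecewise constant signals. Lassas and Siltanen (2004) obtain a Gaussian limit for Laplace increments when the grid is refined and the data stay fixed. We know of no general pointwise theory for these priors, and develop one here.

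Consider first a random walk with a standard normal initial value and i.i.d. increments, whose law may depend on $n$. Let $S_k$ be the sum of $k$ increments. We assume that there are integers $m=m_n\to\infty$ with the following property.

**(L)** The variable $\sqrt m\,S_m$ has a density $\psi_n$ that converges uniformly to a bounded, continuous and strictly positive probability density $\psi$.

Then $\psi$ is the density of $X_1$ for a Lévy process $X$, and $t\mapsto\sqrt m\,S_{\lfloor mt\rfloor}$ converges weakly to $X$ in the Skorohod topology (Kallenberg, 2002, Theorem 16.14). Let $\zeta_\eta$ be the standard normal $(1+\eta)/2$ quantile.

**Theorem 1.1.** *Assume (L) with $m=\lfloor n^{(1-\beta)/2}\rfloor$ and $\beta\in(-1/3,1)$, and let $\alpha\in(0,1)$. There is a continuous function $\eta\mapsto p_\eta$, depending only on the law of $X$ and with limits $0$ and $1$ at the ends of $(0,1)$, such that:*

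- *If $\alpha>\xi_\beta$, then $c_\eta^f\to p_\eta$ for every $f\in C^\alpha[0,1]$. If $X$ is standard Brownian motion, then $p_\eta=\mathrm P(|\mathcal N(0,1/2)|<\zeta_\eta)>\eta$.*
- *If $\alpha=\xi_\beta$, then $c_\eta^f$ converges for $f(y)=L|y-x|^\alpha$. If $X$ is standard Brownian motion, the limit is $\mathrm P(|\mathcal N(\sqrt2\,\Gamma(1+\alpha)L,1/2)|<\zeta_\eta)$, which takes every value in $(0,p_\eta]$ as $L$ varies.*
- *If $\alpha<\xi_\beta$, then $\liminf_n c_\eta^f=0$ for some $f\in C^\alpha[0,1]$.*

By Gnedenko's theorem, normalized sums of i.i.d. variables with a stable limit have uniformly convergent densities as soon as one of these densities is bounded (Ibragimov and Linnik, 1971, Theorem 4.3.1). The Brownian conclusions therefore hold for increments $n^{(\beta-1)/2}V$, for *every* $V$ with mean zero, variance one and bounded density. Horseshoe increments at scale $m^{-3/2}$ satisfy (L) with $X$ a Cauchy process. In every case the level $\eta$ can be recalibrated to give a prescribed limiting coverage, as Chakraborty and Ghosal (2021) do in monotone regression.

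The condition $\beta>-1/3$ says that $\xi_\beta<1$. The third statement concerns a subsequence, whereas for the Brownian prior itself the full sequence is known to tend to zero for some $f$. We do not determine whether $p_\eta\ge\eta$ when $X$ has jumps.

Below the critical exponent the tails of the increments matter. The next theorem shows that polynomial tails remove the need to match the scale to the smoothness. It also allows differences $\nabla^k\theta_i$ of any order $k$, where $\nabla\theta_i=\theta_i-\theta_{i-1}$. Let $\mathcal F_k(\alpha,L)$ consist of the functions with

$$|f(y)-\varphi(y)|\le L|y-x|^\alpha,\qquad y\in[0,1],$$

for some polynomial $\varphi$ of degree below $k$ with coefficients bounded by $L$. Such functions need not be continuous away from $x$.

**Theorem 1.2.** *Let $V$ have a symmetric, unimodal, square-integrable density $q$, with $q(t)\asymp t^{-1-\nu}$ as $t\to\infty$ for some $\nu>0$. Let the first $k$ values of $\theta$ be standard normal and its $k$th differences be copies of $n^{-d}V$, all independent. Suppose that either*

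1. *$k=1$, $\alpha\in(0,1]$ and $d>\big(1+\frac{2}{\nu\wedge2}\big)\frac{\alpha}{2\alpha+1}$; or*
2. *$\alpha\in(0,k]$ and $d\ge d_0$, for a constant $d_0$ depending only on $k$ and $\nu$.*

*Then for every $L$ there is an $M$ such that*

$$\sup_{f\in\mathcal F_k(\alpha,L)}\mathrm E_f\,\Pi\Big(|\theta_0-f(x)|>M\Big(\frac{\log n}{n}\Big)^{\alpha/(2\alpha+1)}\,\Big|\,Y\Big)\to0.$$

This is the optimal adaptive rate at a point (Lepski, 1990). The unscaled Cauchy process has $k=\nu=d=1$, and so attains it for all $\alpha<1$ without any hyperparameter. A Student walk with finite variance and Brownian scaling has the Brownian coverage for $\alpha>\xi_\beta$ and the adaptive rate for $\alpha<\xi_\beta$.

Our main tool is an inequality for general Markov priors. Let $J=\{i_-,\dots,i_+\}$ be any interval of $N$ sites with $\min(-i_-,i_+)\ge\kappa N$ for some $\kappa>0$. We compare two laws of $(\theta,Y)$:

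- Under $Q_f$, we have $Y_i=f_i+Z_i$, and $\theta$ is drawn from the posterior.
- Under $\mathbb P_{a,u}$, the prior chain starts from $\theta_a=u$, and $Y_i=\theta_i+Z_i$.

Fix an integer $m$ and numbers $\varepsilon>0$ and $B\ge1$, with $\lambda:=m\varepsilon^2\ge1$. Put $M_{i,\ell}=\max_{0\le j\le\ell}|\theta_{i+j}-\theta_i|$. The following conditions are required for all $u$, whenever the sites involved lie in $J$.

**(P1)** $\mathbb P_{i,u}(\theta_{i+\ell}\in dv,\ M_{i,\ell}\le B\varepsilon)\ge e^{-B\lambda}\,dv/\varepsilon$ on $[u-\varepsilon,u+\varepsilon]$, for $m\le\ell\le2m$.

**(P2)** $\mathbb P_{i,u}(\theta_{i+m}\in dv)\le e^{B\lambda}\,dv/\varepsilon$.

**(P3)** $\mathbb P_{i,u}(M_{i,\ell}\le B\varepsilon)\ge1/2$ for $\ell\le m$.

**(P4)** $\Pi(|\theta_{i_-}-f_{i_-}|\le\varepsilon)\ge e^{-B\lambda N/m}$.

**Theorem 1.3.** *There are an absolute constant $c_0>0$ and constants $c=c(\kappa)\in(0,1)$ and $R_0=R_0(\kappa,B)$ with the following property. Assume (P1)–(P4) and*

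$$|f_i-f_0|\le\varepsilon\,(B+c|i|/m),\qquad i\in J. \tag{1.2}$$

*Then for every integer $R\in[R_0,\kappa N/(8m)]$ and every event $A$ determined by $(\theta_i,Y_i)_{|i|\le2Rm}$,*

$$Q_f(A)\le e^{-c_0\lambda R^3}+e^{\lambda R^3}\sup_{\substack{-8Rm\le a<-4Rm\\ |u-f_0|\le R\varepsilon}}\mathbb P_{a,u}(A). \tag{1.3}$$

The global theory rests on an inequality of this form with $n\varepsilon^2$ in the exponent; see Kleijn (2021) for this point of view. In (1.3) that quantity is replaced by $m\varepsilon^2$, which may stay bounded.

For example, suppose that $\lambda$ is bounded, $N/m\to\infty$, and the prior moves by $O_P(\varepsilon)$ over at most $m$ steps, uniformly in its starting point. Take $A=\{|\theta_0-f_0|>M\varepsilon\}$, and choose first $R$ and then $M$ large. It follows that the posterior of $\theta_0$ contracts at rate $\varepsilon$. Functions in $\mathcal F_1(\alpha,L)$ with $\alpha\le1$ satisfy (1.2) with $m\asymp n^{2\alpha/(2\alpha+1)}$ and $\varepsilon\asymp m^{-1/2}$. A prior that meets the conditions at this scale thus attains the minimax rate without a logarithmic factor.

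Section 2 proves Theorem 1.3 by passing from large windows to small ones. Section 3 shows that distant observations are forgotten, finds the limit of the posterior, and deduces Theorem 1.1. Section 4 proves Theorem 1.2. The symbol $\lesssim$ denotes inequality up to a constant, and $\asymp$ denotes this in both directions.

## 2. Understanding the posterior in a window

We begin with Schwartz's argument, carried out conditionally on the observations outside an interval.

**Lemma 2.1.** *Let $a<b$ be sites and $I_a,I_b$ Borel sets, with $I_b$ bounded and of positive measure. Let $A$ be determined by $\theta_a,\dots,\theta_b$ and $Y_{a+1},\dots,Y_{b-1}$. Suppose that for every $u\in I_a$, as measures on $I_b$,*

$$\mathbb P_{a,u}(A,\ \theta_b\in dv)\le p_1\,dv,\qquad 
\mathbb P_{a,u}\Big(\sum_{a<i<b}(\theta_i-f_i)^2\le\Delta,\ \theta_b\in dv\Big)\ge p_0\,dv.$$

*Then for all $s>0$,*

$$Q_f(A,\ \theta_a\in I_a,\ \theta_b\in I_b)\le e^{-s}+\frac{p_1}{p_0}\,e^{\Delta/2+\sqrt{2\Delta s}}.$$

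**Proof.** Condition on the $Y_i$ with $i\le a$ or $i\ge b$. Let $\mu_a$ be the posterior of $\theta_a$ given the former. Let $h(v)$ be the likelihood of the latter given $\theta_b=v$, which is bounded and positive. We may assume that $w=\mu_a(I_a)\int_{I_b}h>0$. Define

$$\mu(d\theta)=\int_{I_a}\mu_a(du)\,\mathbb P_{a,u}(d\theta)\,(h1_{I_b})(\theta_b),\qquad
\mathcal L=\exp\sum_{a<i<b}\Big((\theta_i-f_i)Z_i-\tfrac12(\theta_i-f_i)^2\Big).$$

By the Markov property, the posterior probability of the event is at most $\int1_A\mathcal L\,d\mu/\int\mathcal L\,d\mu$. The measure $\mu$ does not depend on the inner observations. By a change of measure, the numerator therefore has conditional mean at most $wp_1$.

The set where $\sum_{a<i<b}(\theta_i-f_i)^2\le\Delta$ has $\mu$-mass at least $wp_0$. Let $\bar e$ be the $\mu$-average of $(\theta_i-f_i)_{a<i<b}$ over this set. Then $\|\bar e\|^2\le\Delta$, and Jensen's inequality bounds the denominator below by $wp_0\exp(\langle\bar e,Z\rangle-\Delta/2)$. Finally, $\langle\bar e,Z\rangle\ge-\sqrt{2\Delta s}$ except with probability $e^{-s}$. ∎

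Two variants have the same proof. First, with no conditioning, the bound holds for $Q_f(A)$ when $p_0=\Pi(\|\theta-f\|^2\le\Delta)$ and $p_1=\mathbb P(A)$, where $\mathbb P$ is the Bayesian law of $(\theta,Y)$. Second, for a Markov chain of order $k$, it holds with $\theta_a$ and $\theta_b$ replaced by the states $(\theta_{a-k+1},\dots,\theta_a)$ and $(\theta_b,\dots,\theta_{b+k-1})$.

**Proof of Theorem 1.3.** By translation we may take $f_0=0$. For integers $r\ge R_0$ put $\Lambda_r=\lambda\gamma^3r^3$. The constants $C_0,C_1,C_2$ below are absolute and do not depend on $\gamma$. We choose $\gamma\le1/512$ small and absolute, then $c$ small depending on $\kappa$, and then $R_0$ large depending on $\kappa$ and $B$.

*Step 1: steering the chain towards zero.* Suppose that $8rm\le\kappa N$. Let $a\in[-8rm,-4rm)$ and $b\in(4rm,8rm]$, and let $I=[-4\gamma r\varepsilon,4\gamma r\varepsilon]$. Divide $[a,b]$ into $k\in[8r,16r]$ pieces with lengths between $m$ and $2m$.

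Given $u,v\in I$, choose $z_0=u,z_1,\dots,z_k=v$ in $I$ with steps of at most $\varepsilon/2$ and at most $2\lceil8\gamma r\rceil$ nonzero terms. Consider the paths that are within $\varepsilon/4$ of $z_j$ at the $j$th interior division point, and that move by at most $B\varepsilon$ on every piece. By (P1), they contribute at least

$$(e^{-B\lambda}/2)^{16r}/\varepsilon\ge e^{-\Lambda_r}/\varepsilon$$

to the density of $\theta_b$ at $v$. They satisfy

$$\sum_{a<i<b}\theta_i^2\le2\lambda\big[2\lceil8\gamma r\rceil(4\gamma r+B+1)^2+16r(B+1)^2\big]\le600\Lambda_r.$$

By (1.2),

$$\sum_{|i|\le8rm}f_i^2\le17\lambda r(B+8cr)^2\le\Lambda_r. \tag{2.1}$$

We may thus take $p_0=e^{-\Lambda_r}/\varepsilon$ and $\Delta=C_0\Lambda_r$ in Lemma 2.1.

Let $A$ be determined by the sites $|i|\le2rm$. Applying (P2) to the last $m$ steps before $b$ gives $p_1=\varepsilon^{-1}e^{B\lambda}\sup_{u\in I}\mathbb P_{a,u}(A)$. With $s=2\Lambda_r$ we obtain

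$$Q_f(A,\ \theta_a\in I,\ \theta_b\in I)\le e^{-2\Lambda_r}+e^{C_1\Lambda_r}\sup_{u\in I}\mathbb P_{a,u}(A). \tag{2.2}$$

Suppose instead that $2rm\le\kappa N<8rm$. Divide all of $J$ into pieces as before. Consider the paths that start within $\varepsilon$ of $f_{i_-}$, return to within $\varepsilon/4$ of their initial value at the end of each piece, and move by at most $B\varepsilon$ on each piece. By (P1) and (P4), they have prior mass at least $(e^{-2B\lambda}/2)^{8r/\kappa}\ge e^{-\Lambda_r}$. They satisfy

$$\|\theta-f\|^2\le\lambda(8r/\kappa)(3B+2+16cr/\kappa)^2\le\Lambda_r.$$

The first variant of Lemma 2.1 gives

$$Q_f(A)\le e^{-2\Lambda_r}+e^{C_1\Lambda_r}\mathbb P(A). \tag{2.3}$$

*Step 2: testing whether the path comes close to zero.* Let $2rm\le\kappa N$. Put $K_r=C_2\Lambda_r$ with $C_2=16(C_1+2)$, and $\ell=\max(1,\lfloor rm/K_r\rfloor)\le m$. In each of the two zones $[-2rm,-rm)$ and $(rm,2rm]$, place $D=\lfloor rm/\ell\rfloor$ consecutive cells of $\ell$ sites. Then $D\le2K_r$ and $D\ell\ge rm/2$. If $\ell\ge2$, then also $D\ge K_r/2$.

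Call the first site of a cell its marker. Let $G_r$ be the event that each zone has a marker $i$ with $|\theta_i|\le\gamma r\varepsilon$. The number of markers is $O(\Lambda_r)$ however large $m$ is, which is what avoids logarithmic losses.

Fix a zone. Call a cell quiet if $\theta$ stays within $B\varepsilon$ of its value at the marker. By (P3), the Markov property and Hoeffding's inequality, at least $D/4$ cells are quiet, except with prior probability $e^{-K_r/16}$. This holds for any start to the left of the zone. If $\ell=1$, all cells are quiet.

Let $H$ be the orthogonal projection onto the span of the cell indicators, and put $\rho^2=\Lambda_r/(512\gamma)$. If $|\theta_i|>\gamma r\varepsilon$ at all markers and at least $D/4$ cells are quiet, then

$$\|H\theta\|^2\ge\frac{D\ell}{4}\Big(\frac{\gamma r\varepsilon}{2}\Big)^2\ge16\rho^2.$$

On the other hand, $\|Hf\|\le\rho$ by the computation in (2.1). For small $\gamma$, the chi-square bound gives

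$$\mathrm P(\|HZ\|>\rho)\le2^{D/2}e^{-\rho^2/4}\le e^{-K_r/16}.$$

Let $A_r$ be the event that, in one of the zones, $|\theta_i|>\gamma r\varepsilon$ at all markers while $\|HY\|\le2\rho$. We have shown that

$$Q_f(G_r^c\setminus A_r)\le2e^{-2\Lambda_r},\qquad \mathbb P_{a,u}(A_r)\le4e^{-(C_1+2)\Lambda_r}$$

for all $a<-2rm$ and all $u$. The second bound also holds for $\mathbb P(A_r)$.

*Step 3: descending through the scales.* Let $r^*$ be the largest of $4R,16R,64R,\dots$ with $2r^*m\le\kappa N$. By (2.3) and Step 2, $Q_f(G_{r^*}^c)\le e^{-\Lambda_{r^*}}$. For the smaller $r$ in this sequence, sum (2.2) over the pairs of markers at scale $4r$. This gives

$$Q_f(G_r^c\cap G_{4r})\le\big(2+5(2K_{4r})^2\big)e^{-2\Lambda_r}\le e^{-\Lambda_r}.$$

Hence $Q_f(G_{4R}^c)\le\sum_{j\ge1}e^{-64^j\Lambda_R}\le e^{-2\Lambda_R}$. One more summation of (2.2), now for the given event $A$ and $r=R$, yields

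$$Q_f(A)\le e^{-\Lambda_R}+e^{(C_1+1)\Lambda_R}\sup_{a,u}\mathbb P_{a,u}(A).$$

This is (1.3) with $c_0=\gamma^3$, once $(C_1+1)\gamma^3\le1$. ∎

## 3. The limit of the posterior and the coverage

Throughout this section we assume (L). The function $f$ is bounded and Hölder continuous of order $\alpha\in(0,1]$ in a neighbourhood of $x$. We assume that

$$\sqrt m\,(m/n)^\alpha=O(1),\qquad \sqrt m\,\big(f(x+tm/n)-f(x)\big)\to g(t)\quad\text{for all }t\in\mathbb R. \tag{3.1}$$

In particular $m\lesssim n^{2/3}$. Define

$$\vartheta(t)=\sqrt m\,(\theta_{\lfloor mt\rfloor}-f(x)),\qquad g_n(t)=\sqrt m\,(f_{\lfloor mt\rfloor}-f(x)).$$

The Hölder condition implies that $g_n\to g$ locally uniformly and that $g$ grows at most linearly. We realize the errors as $Z_i=\sqrt m\,(W_{(i+1)/m}-W_{i/m})$ for a single two-sided Brownian motion $W$.

For integers $T\ge2$ we use three random distributions of the path $\vartheta$ restricted to $[-1,1]$:

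- $\Pi_n$ is the posterior.
- $\Pi_{n,T}$ is the posterior in the window model. This has sites $-Tm,\dots,Tm-1$, the same increments and observations there, and $\theta_{-Tm}\sim\mathcal N(f_{-Tm},1/m)$.
- $\Pi_T$ is obtained by starting $X$ at time $-T$ from $\mathcal N(g(-T),1)$ and reweighting its law in proportion to

$$\mathcal L_T=\exp\Big(\int_{-T}^T(\vartheta-g)\,dW-\frac12\int_{-T}^T(\vartheta-g)^2\,dt\Big).$$

Write $\|\cdot\|_{\rm TV}$ for the total variation distance, and put $U_n=\Pi(\theta_0\le f(x)\mid Y)$. The posterior of $\theta_0$ has a positive density, so $c_\eta^f=P_f(|2U_n-1|\le\eta)$.

**Theorem 3.1.** *There is a random probability measure $\Pi_\infty$ with $\mathrm E\|\Pi_T-\Pi_\infty\|_{\rm TV}\to0$. The posterior of $\sqrt m(\theta_0-f(x))$ converges weakly, in probability, to the law of $\vartheta(0)$ under $\Pi_\infty$. Moreover,*

$$U_n\to U:=\Pi_\infty(\vartheta(0)\le0)$$

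*in probability. The law of $U$ is carried by $(0,1)$ and has no atoms.*

By construction, $\Pi_\infty$ depends on the prior and on $f$ only through $X$ and $g$. For example, under the unscaled Cauchy process and for continuously differentiable $f$, the posterior contracts at rate $n^{-1/3}$ and the limiting coverage depends on $f$ only through $f'(x)$.

The main step is the following lemma. The exchange of two independent samples in its proof is an idea of van den Berg (1993) and Sheffield (2005). The bounds that allow the exchange resemble the local Doeblin conditions of Douc et al. (2009).

**Lemma 3.2.** $\lim_{T\to\infty}\limsup_{n\to\infty}\mathrm E\|\Pi_n-\Pi_{n,T}\|_{\rm TV}=0$.

**Proof.** *Step 1: Theorem 1.3 applies throughout the window.* For every $M$ there are $H,\delta_0>0$ such that, for large $n$ and $2m\le\ell\le4m$,

$$\mathrm P\Big(\sqrt m\max_{k\le\ell}|S_k|\le H,\ \sqrt m\,S_\ell\in dw\Big)\ge\delta_0\,dw\quad\text{on }[-M,M]. \tag{3.2}$$

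Indeed, the density of $\sqrt m\,S_\ell$ is the convolution of $\psi_n$ with a member of a tight family, so it is bounded below on $[-M,M]$. Now split the walk after $m$ steps. If the maximum exceeds $H$, one of the two parts moves by more than $H/2$, while the sum of the other has density at most $\|\psi_n\|_\infty$. Such paths contribute at most

$$2\|\psi_n\|_\infty\,\mathrm P\Big(\sqrt m\max_{k\le3m}|S_k|>H/2\Big)$$

to the density, which is small for large $H$.

By (3.1) and the assumptions on $f$, there is an $L$ independent of $T$ such that

$$|f_i-f_j|\le Lm^{-1/2}(1+|i-j|/m)$$

for all $i\in J$, all $|j|\le Tm/2$ and all $n\ge n(T)$. Fix $\kappa<\min(x,1-x,1/5)$.

We apply Theorem 1.3, centred at such a site $j$, with $2m$ in place of $m$ and $\varepsilon=m^{-1/2}\max(1,2L/c)$. Conditions (P1)–(P3) follow from (3.2), the boundedness of $\psi_n$, and tightness. The probability in (P4) is at least of order $m^{-1/2}$ in the full model, and at least $1/2$ in the window model. So the theorem applies to both models, with $\lambda$ and $B$ independent of $n$, $T$ and $j$.

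*Step 2: bounds on the transition weights.* Consider the blocks $[2mj,2m(j+1)]$ that lie in $[2m,Tm/2]$ or in $[-Tm/2,-2m]$. Start the prior from $\vartheta(2j)=u$, and weight it by the likelihood ratio, relative to $f$, of the observations at the sites $2mj<i\le2m(j+1)$. Let $k_j(u,v)$ be the resulting unnormalized density of $\vartheta(2j+2)$ at $v$.

Given $Y$, draw $\theta$ and $\theta'$ independently from the full posterior and the window posterior. Let $(u,v)$ and $(u',v')$ be their rescaled values at the ends of block $j$, and put

$$\rho_j=1\wedge\frac{k_j(u,v')\,k_j(u',v)}{k_j(u,v)\,k_j(u',v')}.$$

We claim that for every $\delta>0$ there is a $\rho>0$ such that

$$\mathrm P(\rho_j<\rho)\le\delta\quad\text{for all large }T,\text{ all }n\ge n(T)\text{ and all blocks }j. \tag{3.3}$$

Tightness below is meant with this uniformity. By (1.3), a function of $(\theta,Y)$ on a block is tight under $Q_f$ if, for each fixed $R$, it is tight under the laws in the supremum in (1.3). This shows at once that $u,v,u',v'$, centred at $g_n(2j)$, are tight.

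It also applies to $k_j(u,v)$ and $k_j(u',v')$. If $\theta$ follows the prior chain and $Y=f+Z$ is independent of it, then $\mathrm E\,k_j(u,v)\le\|\psi_n\|_\infty$. If instead $Y=\theta+Z$, a change of measure and the Cauchy–Schwarz inequality give

$$\mathrm P(k_j(u,v)>t)\le\mathrm P\Big(\sum_{\rm block}(\theta_i-f_i)^2>\Delta\Big)+e^{\Delta/2}\big(\|\psi_n\|_\infty/t\big)^{1/2}.$$

The sum of squares is tight under the laws in (1.3). Hence the denominator in $\rho_j$ is tight.

For the numerator, let $\mathcal C$ be the event that every sum of cyclically consecutive increments in the block is at most $3H/\sqrt m$ in absolute value. This event is invariant under cyclic shifts of the increments, and it contains the event on the maximum in (3.2). Given $\mathcal C$ and the two endpoints, all increments therefore have the same mean. The conditional mean of the path is thus the linear interpolation $\bar\theta$ of its endpoints.

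By (3.2) and Jensen's inequality, for almost all $(y,z)$ with both coordinates within $M/2$ of $g_n(2j)$,

$$\log k_j(y,z)\ge\log\delta_0-C+\sum_{2mj<i\le2m(j+1)}(\bar\theta_i-f_i)Z_i,$$

where $C$ depends only on $M$, $H$ and $L$. The last sum is a linear combination, with bounded coefficients, of three centred normal variables of bounded variance that do not depend on $(y,z)$. Its supremum in absolute value is therefore tight. Given $Y$, the pairs $(u,v')$ and $(u',v)$ have densities, so the exceptional null set is irrelevant. This proves (3.3).

*Step 3: exchanging the samples.* Given $(Y,\theta,\theta')$, cut each block $j$ independently with probability $\rho_j$. Fix $Y$, and consider the event that two specified blocks are the innermost cut blocks to the left and right of zero.

Integrate out the interior sites of these two blocks. Each then contributes the factor

$$\min\{k_j(u,v)k_j(u',v'),\ k_j(u,v')k_j(u',v)\}$$

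to the joint law. This factor is symmetric in $(u,u')$, and separately in $(v,v')$. Between the two cuts both samples have the same transitions and likelihood, and the factors $1-\rho_j$ are symmetric in the two samples. On this event, the segments of $\theta$ and $\theta'$ between the cuts are therefore exchangeable.

It follows that $\|\Pi_n-\Pi_{n,T}\|_{\rm TV}$ is at most the conditional probability that one side has no cut. Let $K$ be the number of blocks on each side. By (3.3) and Markov's inequality, at least half of the blocks on a given side have $\rho_j\ge\rho$, except with probability $2\delta$. Hence

$$\mathrm E\|\Pi_n-\Pi_{n,T}\|_{\rm TV}\le4\delta+2(1-\rho)^{K/2}.$$

Since $K\to\infty$ with $T$ and $\delta$ is arbitrary, the lemma follows. ∎

**Proof of Theorem 3.1.** Fix $T$. By Skorohod's representation theorem, we can realize the rescaled window priors independently of $W$ so that they converge almost surely to the Lévy process that defines $\Pi_T$. The convergence holds in $L^2[-T,T]$. It also holds at time zero and in the Skorohod topology on $[-1,1]$, because $X$ has no fixed jumps.

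The window likelihood ratios then converge to $\mathcal L_T$ in probability on the product space. All of them have mean one, so they converge in $L^1$. As $\mathcal L_T>0$, we get $\Pi_{n,T}\to\Pi_T$ weakly in probability, and the same for the marginals at zero.

Total variation distance is lower semicontinuous under weak convergence. Thus

$$\mathrm E\|\Pi_T-\Pi_{T'}\|_{\rm TV}\le\liminf_n\mathrm E\|\Pi_{n,T}-\Pi_{n,T'}\|_{\rm TV}.$$

By Lemma 3.2, the sequence $\Pi_T$ is Cauchy and has a limit $\Pi_\infty$. The same lemma then gives the convergence of the posterior.

Under every $\Pi_T$, the path is almost surely continuous at zero. The conditional law of $\vartheta(0)$ given $\vartheta(-1)$ and $\vartheta(1)$ is the same for all $T$, and is equivalent to Lebesgue measure because $\psi>0$. Both properties pass to the total variation limit. Hence $U_n\to U$ and $0<U<1$.

It remains to exclude an atom at $u\in(0,1)$. For $\delta\in(0,1)$, put $\omega=W_\delta-W_{-\delta}$ and let $\bar\vartheta_\delta$ be the average of $\vartheta$ over $[-\delta,\delta]$. The remaining noise

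$$dW'=dW-\frac{\omega}{2\delta}1_{[-\delta,\delta]}\,dt$$

is independent of $\omega$. For fixed $W'$, and any values $\omega$ and $\omega_0$,

$$\Pi_T^{\omega}(d\vartheta)\propto e^{(\omega-\omega_0)\bar\vartheta_\delta}\,\Pi_T^{\omega_0}(d\vartheta).$$

Pass to a subsequence along which $\Pi_T\to\Pi_\infty$ almost surely. Restricting to sets where $\bar\vartheta_\delta$ is bounded shows that the proportionality constants converge. So the same relation holds for $\Pi_\infty$, for almost all $(W',\omega,\omega_0)$.

Suppose that, for a given $W'$, we have $U=u$ on a set of $\omega$ of positive measure. Then the Laplace transform of the signed measure

$$E\mapsto\Pi_\infty^{\omega_0}(\vartheta(0)\le0,\ \bar\vartheta_\delta\in E)-u\,\Pi_\infty^{\omega_0}(\bar\vartheta_\delta\in E)$$

vanishes on a set of positive measure. By analyticity the signed measure is zero, and so are its exponential tilts. By Fubini's theorem, almost surely on $\{U=u\}$,

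$$\Pi_\infty(\vartheta(0)\le0,\ \bar\vartheta_\delta\le0)=u\,\Pi_\infty(\bar\vartheta_\delta\le0),\qquad\delta=\tfrac12,\tfrac13,\dots$$

Paths are continuous and nonzero at zero, so letting $\delta\to0$ gives $u=u^2$. Hence $\mathrm P(U=u)=0$. ∎

**Proof of Theorem 1.1.** We have $\sqrt m\,(m/n)^{\xi_\beta}\to1$. Thus (3.1) holds with $g=0$ in the first case and with $g(t)=L|t|^\alpha$ in the second. Theorem 3.1 gives $c_\eta^f\to\mathrm P(|2U-1|\le\eta)$. For $g=0$ this limit defines $p_\eta$, which has the stated properties.

If $X$ is standard Brownian motion, the reweighted process is Gaussian. The covariance $G_T(t)$ of $\vartheta(0)$ and $\vartheta(t)$ solves

$$-G_T''+G_T=\delta_{\{0\}},\qquad G_T'(-T)=G_T(-T),\qquad G_T'(T)=0.$$

Hence $G_T(t)=\frac12e^{-|t|}+\frac12e^{t-2T}$. The mean of $\vartheta(0)$ is $G_T(-T)g(-T)+\int_{-T}^TG_T\,(g\,dt+dW)$. Letting $T\to\infty$, we find that under $\Pi_\infty$,

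$$\vartheta(0)\sim\mathcal N\Big(\frac12\int e^{-|t|}\,(g(t)\,dt+dW_t),\ \frac12\Big).$$

The ratio of this mean to the standard deviation is normal, with mean $2^{-1/2}\int e^{-|t|}g(t)\,dt$ and variance $1/2$. This gives both Brownian formulas.

For the third case we use the familiar two-point argument (cf. Low, 1997). Let $f$ be Lipschitz. Since $\xi_\beta<1$, Theorem 3.1 shows that $C_\eta$ lies within $O_P(m^{-1/2})$ of $f(x)$.

Let $b_n$ be the tent function centred at $x$ with height $m^{-1/2}\log n$ and half-width $m/(n\log^3n)$. Then $\sum_ib_n(x_i)^2\to0$, so the laws of $Y$ under $f$ and $f+b_n$ merge in total variation. Hence $c_\eta^{f+b_n}\to0$. Moreover $\|b_n\|_{C^\alpha}\to0$, because $\alpha<\xi_\beta$.

For fixed $n$, the coverage is upper semicontinuous in $f$. The sets

$$\{f:\ c_\eta^f<1/k\text{ for some }n\ge k\},\qquad k=1,2,\dots,$$

are therefore open and dense in the closure of the Lipschitz functions in $C^\alpha[0,1]$. By Baire's theorem they have a common point. ∎

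## 4. Adaptation

We now take $\varepsilon=(\log n/n)^{\alpha/(2\alpha+1)}$, and write $q_n$ for the density of $n^{-d}V$. All bounds are uniform over $\mathcal F_k(\alpha,L)$. The window inequality controls averages of $\theta$ near $x$. The remaining task is to exclude a spike at $x$ that is too narrow for the data to detect.

**Proof of Theorem 1.2, case 1.** Fix $\kappa<\min(x,1-x)$, and let $m=\lfloor n(c\varepsilon/2L)^{1/\alpha}\rfloor$. Then $\lambda\asymp\log n$ and $|f_i-f_0|\le c\varepsilon(1+|i|/m)$. Since $|f_0-f(x)|=o(\varepsilon)$, we may translate so that $f_0=0$ and bound $|\theta_0|$.

For $p<\nu\wedge2$, symmetry gives $\mathrm E|S_\ell|^p\le\ell n^{-dp}\mathrm E|V|^p$. Take $p$ close to $\nu\wedge2$. By Lévy's inequality and the assumption on $d$, there is a $c'>0$ such that, for large $n$,

$$\mathrm P\Big(\max_{\ell\le2m}|S_\ell|>\varepsilon\Big)+m\,\mathrm P(|S_1|>\varepsilon)\le n^{-c'}. \tag{4.1}$$

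This gives (P3). It also gives (P1), since the last increment can produce the required displacement with density at least $q_n(2\varepsilon)\ge n^{-C}$. Condition (P2) follows from $\|q_n*q_n\|_\infty\le n^d\|q\|_2^2$, and (P4) is immediate. Theorem 1.3 with fixed $R$ yields

$$Q_f(A)\le o(1)+n^C\sup_{a,u}\mathbb P_{a,u}(A) \tag{4.2}$$

for events determined by the sites in $[-m,m]$.

Divide $[-m,m]$ into stretches, starting a new one whenever $\theta$ has moved by more than $\varepsilon$ from its value at the start of the current one. By (4.1), there are more than $K$ stretches with prior probability at most $n^{-c'K}$. So for a large fixed $K$, there are at most $K$ stretches with $Q_f$-probability tending to one.

Next apply the Gaussian tail bound to the interval sums of $Y-\theta$ under $\mathbb P_{a,u}$, and to those of $Y-f$ under $P_f$. By (4.2), with $Q_f$-probability tending to one,

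$$\Big|\sum_{i\in I}(\theta_i-f_i)\Big|\le C'\sqrt{|I|\log n}\quad\text{for all intervals }I\subset[-m,m]. \tag{4.3}$$

Work on these two events. Any $\delta m$ consecutive sites of the window contain at least $\delta m/K$ consecutive sites from a single stretch. By (4.3), they therefore contain a site with $|\theta_i|\le H(\delta)\varepsilon$, for a constant $H(\delta)\ge2$.

For $H\ge2$, let $\mathcal S(H,\delta)$ be the event that there are sites $a<0<b$ with $b-a\le\delta m$ such that

$$|\theta_a|,|\theta_b|\le H\varepsilon,\qquad|\theta_{a+1}|,|\theta_{b-1}|>5H\varepsilon.$$

We claim that $Q_f(\mathcal S(H,\delta_H))\to0$ for some $\delta_H\in(0,1)$. Fix $a$ and $b$, put $\ell=b-a$, and apply Lemma 2.1 with $I_a=I_b=[-H\varepsilon,H\varepsilon]$. Considering the first and last increments, we may take

$$p_1=\mathrm P(|S_1|>\varepsilon)\,q_n(4H\varepsilon).$$

To find $p_0$, let $\chi$ be the density of $S_\ell$ on the event $\{\max_{j\le\ell}|S_j|\le4H\varepsilon\}$. The law of the increments is a mixture of uniform laws on centred boxes, and this event is convex and symmetric. By Brunn's theorem, the volumes of parallel sections of a symmetric convex body decrease away from the centre. Hence $\chi(w)$ is even and nonincreasing in $|w|$.

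For $w\in[2H\varepsilon,3H\varepsilon]$, single out one increment and require the partial sums of the others to stay within $\varepsilon$. By (4.1), this contributes at least $q_n(4H\varepsilon)/2$ to $\chi(w)$. The $\ell$ choices are disjoint, since only the chosen increment exceeds $2\varepsilon$. We may therefore take

$$p_0=\tfrac12\ell\,q_n(4H\varepsilon),\qquad\Delta=36\,\delta H^2\lambda.$$

Let $s=3\log n$, and choose $\delta=\delta_H$ so small that $\Delta/2+\sqrt{2\Delta s}\le\frac12c'\log n$. There are at most $\ell$ pairs $(a,b)$ of length $\ell$. Summing over them and using (4.1),

$$Q_f(\mathcal S(H,\delta_H))\le m^2n^{-3}+2m\,\mathrm P(|S_1|>\varepsilon)\,n^{c'/2}\to0.$$

This proves the claim.

Finally, set $H_0=H(1)$ and $H_{j+1}=\max\{5H_j,H(\delta_{H_j}/2)\}$. The values $|\theta_i|/\varepsilon$ in the window lie in $K$ intervals of length two. So one of the bands $(H_j,H_{j+1}]$ with $j\le2K$ contains none of them.

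Suppose that $|\theta_0|>H_{2K+1}\varepsilon$. Let $a<0<b$ be the nearest sites with $|\theta_i|\le H_j\varepsilon$. They lie in the window by the choice of $H_0$. Between them $|\theta_i|>H_{j+1}\varepsilon$, which forces $b-a\le\delta_{H_j}m$. Thus one of the finitely many events $\mathcal S(H_j,\delta_{H_j})$ occurs, and the claim completes the proof. ∎

**Proof of Theorem 1.2, case 2.** Subtracting the polynomial $\varphi$ from $\theta$, $f$ and $Y$ only shifts the initial values by bounded amounts. So we take $\varphi=0$. Let $m=\lfloor n\varepsilon^{1/\alpha}\rfloor$. Then $m\varepsilon^2\asymp\log n$ and $|f_i|\lesssim\varepsilon$ for $|i|\le2m$.

In this proof, terms $O(1)$ in exponents depend only on $k$ and $\nu$. Call site $i$ a knot if $|\nabla^k\theta_i|>n^{-k-1}$. Setting all other differences to zero changes the path by at most $1/n$. For $d>k+1$, the prior probability of a knot is $n^{-d\nu+O(1)}$, and so is $q_n(t)$ for $n^{-k-1}\le t\le2^kn$. We take $d_0$ so large that the probability of a knot is at most $n^{-2}$.

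Paths with initial values in $[-n^{-k},n^{-k}]$ and no knots are bounded and have prior mass at least $n^{-C}$. With probability tending to one, $\exp(-\|Y-\theta\|^2/2)$ is at least $e^{-Cn}$ on these paths, and at most $e^{-n^2/8}$ when $\max_i|\theta_i|>n$. Hence $Q_f(\max_i|\theta_i|>n)\to0$.

Apply the second variant of Lemma 2.1 with $b=-a=2m$ and $I_a=I_b=[-n,n]^k$. The chain can move into $[-n^{-k},n^{-k}]^k$ in $k$ steps, continue without knots, and reach any state in $I_b$ in its last $k$ steps. This gives $p_0\ge n^{-C}$ with $\Delta\lesssim\log n$.

The contribution of the last $2k$ differences to the final state is a sum of two independent vectors. Each is a volume-preserving linear image of $k$ differences, so their sum has density at most $(n^d\|q\|_2^2)^k$. Thus (4.2) holds again. With $Q_f$-probability tending to one, there are fewer than $K$ knots in $[-m,m]$, for a fixed $K$, and (4.3) holds.

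Let $\delta\le1/4$ and $\ell_j=\lfloor\delta^jm\rfloor$. For some $j<K$, the two flanks $\ell_{j+1}<|i|\le\ell_j$ contain no knot. Put $t=\sqrt{\log n/\ell_j}$.

On each flank, $\theta$ is within $1/n$ of the polynomial of degree below $k$ through its $k$ innermost values. By (4.3), this polynomial has averages $O(t)$ over $k$ subintervals whose lengths and separations are of order $\ell_j$. It therefore takes a value $O(t)$ in each of them. By Lagrange interpolation, it is $O(t)$ on all of $[-\ell_j,\ell_j]$. These constants do not depend on $\delta$.

Suppose first that there are at most $k$ knots with $|i|\le\ell_{j+1}$. Set the other differences in $[-\ell_j,\ell_j]$ to zero. Choose the site zero and $k$ sites in each flank, with spacings of order $\ell_j$. The $k+1$ consecutive divided differences of order $k$ on these sites all involve the value at zero, with coefficients of alternating sign and of order $\ell_j^{-k}$. If $|\theta_0|/t$ exceeded a large constant, they would alternate in sign.

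Inserting further sites cannot reduce the number of sign changes, because each old divided difference is a convex combination of adjacent new ones. There would thus be at least $k+1$ knots, a contradiction. So in this case $|\theta_0|\lesssim t\lesssim\delta^{-K/2}\varepsilon$.

It remains to bound the probability of more than $k$ knots with $|i|\le\ell_{j+1}$. Apply Lemma 2.1 with $b=-a=\ell_{j+1}+1$ and $I_b=[-n,n]^k$. Let $I_a$ consist of the states whose polynomial continuation satisfies the bound $O(t)$ found above. Continuing without knots, and using the last $k$ steps to reach the final state, gives

$$p_0=n^{-kd\nu+O(1)},\qquad\Delta\lesssim\ell_{j+1}t^2\lesssim\delta\log n.$$

Fix $\delta$ so small that $\Delta\le\log n$.

Any $k$ distinct translates of a polynomial of degree $k-1$ are linearly independent. The map from the differences at any $k$ distinct sites in $(a,b)$ to the final state therefore has an invertible integer matrix. Its determinant is at least one in absolute value. Sum over the positions of $k+1$ knots, using $k$ of them to bound the density of the final state and the remaining one for its probability. This gives

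$$p_1=n^{-(k+1)d\nu+O(1)}.$$

With $s=\log n$, Lemma 2.1 bounds the probability by $n^{-1}+n^{-d\nu+O(1)}$. This tends to zero when $d_0$ is large. A union bound over $j<K$ completes the proof. ∎
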